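\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage,amssymb,amsmath,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Separation in Auctions with Deposits:\\ A Short Proof for Reduced Payoffs\\ and a Counterexample for Full Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many blockchain auctions a sealed bid must be backed by a public and costly deposit, which an early bidder can use as a signal. The main theorem of Schlegel and Mamageishvili (2021) concerns two bidders and a unimodal distribution of valuations whose mean is at least the marginal cost of depositing. It asserts that there is a maximally efficient equilibrium, essentially separating conditional on entry, in which low types under-deposit and high types over-deposit.

We give a short proof of this theorem for the reduced payoff formula on which the original proof is based. That formula credits the first bidder with the item only if his rival stays out. As in the original, the cap on deposits must not bind and the support must reach the highest valuation. We read ``maximally efficient'' as best among such equilibria for every type of the first bidder. The proof also covers unimodal distributions for which the original construction fails. With the full second-price payoffs the theorem is false: for uniform valuations and a marginal cost of at most $1/3$, no equilibrium is essentially separating conditional on entry.
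\end{abstract}

\section{Introduction}

A smart contract that runs a sealed-bid auction usually secures payment by having each bidder lock up at least the amount of his bid. Rivals see the locked amount, while the bid stays hidden. Because locking up funds is costly, a large deposit may persuade a later bidder that entering is not worthwhile.

Schlegel and Mamageishvili~\cite{SM} model this as a second-price auction in which two bidders move in turn. Their main theorem~\cite[Proposition~1]{SM} says that, for a unimodal distribution whose mean is at least the marginal depositing cost $c$, there is a maximally efficient equilibrium in which a positive deposit reveals any type of the first bidder below $1/(1+c)$. Low types deposit less than their valuation and high types deposit more. Our aim is a simpler proof.

The theorem needs a qualification, because two different payoff functions appear in~\cite{SM}. Equilibrium is defined there with the payoffs of the second-price auction. The proof works with formula~(2) of that paper, under which the first bidder obtains the item only when the second stays out. We call the resulting games the \emph{auction game} and the \emph{reduced game}. They agree along the path of a separating equilibrium, but not after a deviation. In the auction game a bidder can copy the over-deposit of a lower type, let his rival match that type's bid, and then outbid him. We obtain two results.
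\begin{enumerate}
\item In the reduced game, with a deposit cap that does not bind, the theorem holds for the whole class of distributions in~\cite{SM} (Proposition~\ref{main}). Here maximal efficiency means that no other separating equilibrium is better for any type of the first bidder.
\item In the auction game the theorem fails, already for the uniform distribution with $c\le 1/3$ (Proposition~\ref{false}). So we do not prove the theorem under the literal equilibrium definition of~\cite{SM}, and no such proof exists.
\end{enumerate}

The idea of the proof is to choose the type at which over-depositing starts by a minimization. Wherever types bid their valuation, incentive compatibility determines the excess of the deposit over the valuation up to an additive constant. We start at a type $s$ where this excess is smallest and set it to zero there. The deposits of the separating types above $s$ then cover their bids by construction. The same choice gives a convex upper bound on the payoff in every separating equilibrium, and attaining that bound proves existence and maximal efficiency at once.

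This replaces the two cases of the original proof, its differential equation, its two estimates of conditional expectations and its inversion of the density. Steps~1 and~2 of our proof suffice whenever the original construction is valid. Step~3 is needed only because that construction fails for some unimodal distributions, even in the reduced game. Appendix~\ref{example} gives an example, and Appendix~\ref{proofs} contains the proofs.

\subsection{Literature}

The model, the reduced payoff, the integral formula for the deposits of high types and the maximization problem of low types are all from~\cite{SM}. We use none of its results, and we know of no other proof or correction of its theorem. Least-cost separation in signalling games goes back to~\cite{spence,riley}, and the approach by differential equations is developed in~\cite{mailath}. We use instead the description of incentive compatibility by convex payoff functions from mechanism design~\cite{myerson,rochet}. The link between signalling costs and mechanism-design payments is also used in~\cite{FK}. Starting a cumulative sum at its minimum to keep it non-negative is the device familiar from the cycle lemma~\cite{DM}. Assembling an outcome from each type's best outcome, as in Step~3, is in the spirit of~\cite{MT}. Bids that reveal a valuation and deter a rival are studied in~\cite{DH}. The deviation behind our counterexample is a form of the ``sandbagging'' analyzed for jump bids in~\cite{HS}.

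\section{Model and Results}

The valuations $v_1,v_2\in(0,1)$ are drawn independently from a distribution $F$ whose density $f$ is continuous on $(0,1)$. Throughout, $F(v)<1$ for $v<1$.\footnote{In~\cite{SM} this follows from the convention that $F$ is convex up to some point $m\le 1$ and strictly concave on $[m,1]$.} The distribution is \emph{unimodal} if $F$ is convex up to some point of $[0,1]$ and concave from there on.

Bidder~1 chooses a deposit in $[0,\bar d]$, where $\bar d\ge1$. Bidder~2 sees it and chooses his own. A deposit $x$ costs $cx$, where $c>0$, and depositing $0$ is called \emph{staying out}. Each bid $b_i$ is the smaller of the bidder's valuation and his deposit. The higher bid wins and pays the lower one, and ties go to bidder~2. Type $v$ of bidder~1 earns $0$ if he stays out. If he deposits $x>0$, he earns
\begin{align*}
&E\big[(v-b_2)^+\,\mathbf 1\{b_2<x\}\big]-cx &&\text{in the \emph{auction game},}\\
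&v\Pr[b_2=0]-cx &&\text{in the \emph{reduced game}.}
\end{align*}
Bidder~2 has his usual second-price payoff, less the cost of his deposit, in both games. An \emph{equilibrium} is a Perfect Bayesian Equilibrium in pure strategies, as in~\cite{SM}.

Let $\tau:=1/(1+c)$ and let $d(v)$ be the deposit of type $v$ of bidder~1. An equilibrium is \emph{essentially separating conditional on entry}, or \emph{separating} for short, if
\begin{equation}\tag{S}\label{S}
\text{no type $v<\tau$ shares a positive deposit with another type.}
\end{equation}
It is \emph{maximally efficient} if every type of bidder~1 earns at least as much as in any other separating equilibrium.\footnote{The term is not defined in~\cite{SM}, where it serves to select the lowest initial value for the deposit function. We use the usual least-cost sense and make no claim about total surplus.}

\subsection{Separating equilibria of the reduced game}

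Put $G(x):=F((1+c)x)$, so that $G=1$ from $\tau$ on, and let $g:=G'$ on $(0,\tau)$. If bidder~2 is sure that he faces the bid $b>0$, he matches it when $v_2>(1+c)b$ and stays out when $v_2<(1+c)b$. Hence he stays out with probability $G(b)$. If he is sure that the bid is at least $\tau$, he always stays out, since a deposit that can win costs at least $c\tau=1-\tau$. In particular, a type $v$ who deposits $x$ and is taken for type $u$ has the reduced payoff
\begin{equation}\label{reduced}
vG(\min\{x,u\})-cx,
\end{equation}
which is formula~(2) of~\cite{SM}.

Under~\eqref{S} and Bayes' rule, the winning probability and the payoff of type $v$ are therefore
\[
q(v):=G(\min\{v,d(v)\})\le G(v),\qquad U(v):=vq(v)-cd(v).
\]
A deposit function satisfying~\eqref{S} belongs to an equilibrium if and only if
\begin{equation}\tag{IC}\label{IC}
U(w)\ge\max\{0,\;wq(v)-cd(v)\}\qquad\text{for all types }v,w.
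\end{equation}
Necessity is clear. For sufficiency, let bidder~2 attribute each unused deposit $x>0$ to a type $u$ so low that $G(u)\le cx$, which makes~\eqref{reduced} non-positive.

Since $wq(v)-cd(v)=U(v)+q(v)(w-v)$, condition~\eqref{IC} says exactly that \emph{$U$ is non-negative and convex, with subgradient $q(v)$ at each $v$}.

\subsubsection*{Separation conditional on entry}

Let $F$ be unimodal with $E[v]\ge c$, so that $c<1$. We use unimodality only through the fact that each set $\{g\ge\gamma\}$ is an interval. In particular, $G$ is strictly increasing wherever $0<G<1$. Let $r\in(0,\tau)$ solve $G(r)=c$, and define
\begin{gather}
H(v):=\int_0^v t\,dG(t)-cv,\qquad s:=\text{the smallest minimizer of $H$ on $[r,\tau]$},\notag\\
D(v):=s+\frac1c\int_s^v t\,dG(t)=v+\frac{H(v)-H(s)}{c}.\label{D}
\end{gather}
The cap has to allow the deposit $D(\tau)$. The construction in~\cite{SM}, where $\bar d$ is thought of as large, needs this too. Any $\bar d\ge1/c$ will do.

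\begin{proposition}\label{main}
Let $F$ be unimodal with $E[v]\ge c$, and let $\bar d\ge D(\tau)$. The reduced game has a maximally efficient equilibrium that is essentially separating conditional on entry, with the following properties.
\begin{enumerate}[(i)]
\item Low types under-deposit: $d(v)<v$ for $v<r$.
\item High types over-deposit: $d(v)=D(v)\ge v$ for $s<v\le\tau$, with strict inequality near $\tau$. The types above $\tau$ pool at $D(\tau)$.
\item There is a single threshold, that is, $d(v)\le v$ for all $v\le s$, provided that
\begin{equation}\tag{R}\label{R}
tg(t)\le c\qquad\text{for } r<t\le s.
\end{equation}
\end{enumerate}
\end{proposition}

Condition~\eqref{R} holds if $tf(t)$ is quasi-concave, for example if $F$ is convex or $f$ is log-concave. It also holds whenever the construction in~\cite{SM} is valid in the reduced game.\footnote{If~\eqref{R} fails, then $H'(t)>0$ for some $t\in(r,s)$. Since $H'(s)\ge0$ (Step~1 of the proof), quasi-concavity would give $H'\ge0$ on $[t,s]$, contrary to the choice of $s$. For the second claim, the construction in~\cite{SM} has a switching type $\sigma$ with $tg(t)\le c$ for $r<t<\sigma$, and it assigns the deposit $v+(H(v)-H(\sigma))/c$ to $v\in[\sigma,\tau]$. Type $\sigma$ avoids a loss only if $\sigma\ge r$, and the deposits cover the valuations only if $H\ge H(\sigma)$ on $[\sigma,\tau]$. Then $\sigma$ minimizes $H$ on $[r,\tau]$. So $s\le\sigma$, \eqref{R} holds, and these deposits equal $D(v)$.} Appendix~\ref{example} shows that without~\eqref{R} there need not be any maximally efficient equilibrium with a single threshold.

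Under~\eqref{R}, beliefs off the equilibrium path play no role. The equilibrium then survives refinements that restrict them, such as the intuitive criterion~\cite{CK}.

\begin{corollary}\label{beliefs}
If~\eqref{R} holds, the deposits in Proposition~\ref{main} form an equilibrium of the reduced game for any beliefs at unused deposits.
\end{corollary}

\subsubsection*{Over-depositing for convex distributions}

For convex distributions the thresholds $r$ and $s$ coincide.

\begin{corollary}\label{convex}
If $F$ in Proposition~\ref{main} is convex, then $s=r$, the types below $r$ stay out, and $d(v)>v$ for $r<v\le\tau$.
\end{corollary}

\subsection{Separating equilibria of the auction game}

Suppose again that type $v$ deposits $x$ and is taken for type $u$. If both $x$ and $v$ exceed $u$, he also wins when bidder~2 enters, and then pays $u$. His payoff in the auction game is thus
\begin{equation}\label{full}
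vG(\min\{x,u\})-cx+\mathbf 1\{x>u\}\,(v-u)^+\,(1-G(u)).
\end{equation}
The last term is absent from~\eqref{reduced}. To see its effect, take uniform valuations and $c=1/10$, for which both~\cite{SM} and Corollary~\ref{convex} give the deposits $D(v)=\frac{11}{2}v^2+\frac1{22}$ on $[\frac1{11},\frac{10}{11}]$. Type $0.6$ earns about $0.193$ with his own deposit. With the deposit of type $0.4$, which is about $0.925$, he earns about $0.283$. No other choice of deposits or beliefs restores separation.

\begin{proposition}\label{false}
Consider the auction game with any cap $\bar d\ge1$.
\begin{enumerate}[(i)]
\item In an equilibrium that is essentially separating conditional on entry, at most countably many types $v<\tau$ have $d(v)>v$.
\item If $F$ is uniform and $c\le1/3$, there is no such equilibrium, although $F$ is unimodal and $E[v]\ge c$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

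For reduced payoffs, the separation theorem of~\cite{SM} follows from one minimization and the convexity of equilibrium payoffs. For the full payoffs, an over-deposit that reveals the bid invites imitation by slightly higher types. An equilibrium explanation of over-depositing below $1/(1+c)$ in this model must therefore leave the second bidder uncertain about the bid. The pooling equilibria proposed in~\cite{SM}, which we have not examined, are of that kind.

\appendix

\section{A distribution without a single threshold}\label{example}

This example concerns the reduced game and is not used in the proofs. Let $c=1/10$ and $tg(t)=c\,h(t/p)$, where
\[
h(z):=\begin{cases}
z, & 0\le z\le1,\\
1+\frac1{20}|\sin\pi z|, & 1\le z\le2,\\
1-\frac1{20}|\sin\pi z|, & 2\le z\le4,\\
\frac12\sqrt z, & z\ge4,
\end{cases}
\]
and $p$ is chosen so that $G(\tau)=c\int_0^{\tau/p}h(z)z^{-1}\,dz=1$. The ratio $h(z)/z$ equals $1$ on $[0,1]$ and decreases strictly afterwards, as $zh'\le\pi/5<h$ on $[1,4]$. So $F$ is concave, and $\tau/p\ge64$. Hence $H(\tau)=cp\int_0^{\tau/p}(h(z)-1)\,dz>0$, which means $E[v]>c$. Here $r=p$ and $s=4p$.

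The construction in~\cite{SM} is in its first case, with entry threshold $p$. It asks each type $v\in[p,\tau]$ to bid $v$ and to deposit $D_0(v):=v+(H(v)-H(p))/c$. We have $D_0(v)>v$ on $(p,3p)$ and $D_0(3p)=3p$. But $D_0(v)<v$ on $(3p,4p]$, so these deposits do not cover the bids.

Consider instead the deposits
\[
0\ \text{ on }(0,p),\qquad D_0(v)\ \text{ on }[p,3p],\qquad g^{-1}(c/v)\in(3p,v)\ \text{ on }(3p,4p),\qquad D(v)\ \text{ on }[4p,1).
\]
They satisfy~\eqref{S}. The payoff $U$ is continuous, and off the break points its derivative is the non-decreasing function $q$, so~\eqref{IC} holds. By concavity, $U(v)=\max_{x\ge0}\{vG(x)-cx\}$ on $(0,p]\cup[3p,4p]$, and elsewhere $U'=G$. No separating equilibrium has a payoff above this maximum or a slope above $G$, so this one is maximally efficient. Since $cd(v)=vU'(v)-U(v)$ wherever $U$ is differentiable, every maximally efficient equilibrium has strict over-depositing on $(p,3p)$ and strict under-depositing on $(3p,4p)$.

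\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{main}]
\emph{Step 1: A bound on payoffs.} We have
\[
H(r)<rG(r)-cr=0\le\tau(E[v]-c)=H(\tau).
\]
So $\tau$ is not a minimizer of $H$. Hence $s<\tau$ and $H'(s)\ge0$, that is, $sg(s)\ge c$. By~\eqref{D}, $D(v)\ge v$ on $[r,\tau]$, strictly near $\tau$. Moreover, $D$ increases strictly on $[r,\tau]$ and is constant afterwards. A type $v\ge r$ who deposits $D(v)$ thus has $q(v)=G(v)$. Define
\[
V(v):=\max_{0\le x\le s}\{vG(x)-cx\},\qquad
W(v):=vG(v)-cD(v)=s(G(s)-c)+\int_s^vG(t)\,dt.
\]
The set $\{x:sg(x)\ge c\}$ is an interval containing $s$. So on $[0,s]$ the function $sG(x)-cx$ is first non-increasing and then non-decreasing. Its values at the endpoints are $0$ and $W(s)\ge0$, which gives $V(s)=W(s)$.

Let $B:=V$ on $(0,s]$ and $B:=W$ on $[s,1)$. This function is non-negative. It is convex, because $V$ is a maximum of affine functions of slope at most $G(s)$, and $W'=G$. Every separating equilibrium satisfies
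\[
U\le B.
\]
For $v\le s$ this holds because the bid $b=\min\{v,d(v)\}$ gives $U(v)\le vG(b)-cb\le V(v)$. For $v>s$ it then follows from $U(v)=U(s)+\int_s^vq(t)\,dt$ and $q\le G$.

Property~(i) holds in every separating equilibrium, since $cd(v)\le vG(v)<cv$ for $v<r$. Property~(ii) holds in every separating equilibrium with $U=W$ on $[s,1)$, since then $q=G$ and hence $d=D$ on $(s,1)$.

\medskip
\emph{Step 2: Under~\eqref{R} the bound is attained.} Let each type $v\ge s$ deposit $D(v)$, and let each type $v<s$ deposit the smallest maximizer $x$ in the definition of $V(v)$. If $x>0$, optimality gives $vG(x)\ge cx$ and $vg(x)\ge c$. So $x>v$ would imply $G(x)>c$ and $xg(x)>c$, contrary to~\eqref{R}. Hence $x\le v$, which together with $D(s)=s$ is~(iii).

It follows that $U=B$, and $q(v)$ is a subgradient of $B$ at each $v$. This is~\eqref{IC}. A positive deposit $x$ of a type $v<s$ lies in $(0,s)$, so it satisfies $vg(x)=c$ and determines $v$. The other deposits are at least $s$ and increase strictly up to type $\tau$. This is~\eqref{S}. The equilibrium attains the bound, so it is maximally efficient.

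\medskip
\emph{Step 3: The remaining distributions.} Since $W(r)=c(r-D(r))\le0\le W(s)$, we have $W(a)=0$ for some $a\in[r,s]$. Let the types below $a$ stay out and let the others deposit $D(v)$. The payoff is the convex function $\max\{0,W\}$, with subgradient $q$, so this is a separating equilibrium. The pointwise supremum $U^*$ of the payoffs of all separating equilibria therefore equals $W$ on $[s,1)$. It remains to show that $U^*$ is itself such a payoff.

The payoffs are $1$-Lipschitz, so $U^*$ is already the supremum over a countable family of separating equilibria $d^n$, chosen to approach it at every rational type. Let $d(v)$ maximize $vG(\min\{v,x\})-cx$ over the closure $K(v)$ of $\{d^n(v):n\ge1\}$. The payoff of $d$ is $U^*$. The inequality $wG(\min\{v,x\})-cx\le U^*(w)$ holds for every $x=d^n(v)$, and hence on $K(v)$. So $d$ satisfies~\eqref{IC}.

For any deposit function and any $v<w$, \eqref{IC} gives
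\[
v\,(q(w)-q(v))\le c\,(d(w)-d(v))\le w\,(q(w)-q(v)).
\]
Thus deposits are non-decreasing, and equal deposits have equal $q$. Suppose that our $d$ violates~\eqref{S}, say $d(v)=d(w)=x>0$ with $v<w$ and $v<\tau$. Then $q(w)=q(v)\ge cx/v>0$. This forces $x\le v$, because $G$ is strictly increasing wherever $0<G<1$.

Choose a type $t\in(v,\min\{w,\tau\})$ with $tg(x)\ne c$ at which all the monotone functions $d^n$ are continuous. This excludes only countably many types. As $x=d(t)\in K(t)$, some $y=d^n(t)$ is so close to $x$ that $0<y<t$ and $tg(y)\ne c$. In the equilibrium $d^n$ the types near $t$ also under-deposit, and by~\eqref{S} their deposits $z$ approach $y$ strictly from both sides. By~\eqref{IC}, $tG(z)-cz\le tG(y)-cy$ for all these $z$. Hence $tg(y)=c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{beliefs}]
After a deposit $x>0$, bidder~2 enters if $v_2>(1+c)x$, whatever he believes. So $x$ earns type $v$ at most $vG(x)-cx$. In Step~2 every deposit in $[s,D(\tau)]$ is used. A deposit below $s$ earns at most $V(v)\le B(v)$. A deposit above $D(\tau)$ earns less than the deposit $D(\tau)$, which already keeps bidder~2 out.
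\end{proof}

\begin{proof}[Proof of Corollary~\ref{convex}]
Convexity gives $tg(t)\ge G(t)>c$ on $(r,\tau)$. So $H$ increases strictly there, $s=r$, and $D(v)>v$ on $(r,\tau]$. It also gives $G(x)\le cx/r$ on $[0,r]$, so for $v<r$ the only maximizer in $V(v)$ is $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{false}]
(i) Fix a separating equilibrium. For each deposit, the payoff of bidder~1 in the auction game is convex in his type. So his equilibrium payoff $U$, the maximum of these functions, is convex. Let $u<\tau$ be a type with $d(u)>u$. His deposit reveals him, and by~\eqref{full} every type $v$ satisfies
\[
U(v)\ge U(u)+(v-u)G(u)+(v-u)^+(1-G(u)).
\]
The left derivative of $U$ at $u$ is thus at most $G(u)<1$, and the right derivative is at least $1$. A convex function has at most countably many such kinks.

(ii) Whatever bidder~2 believes, $b_2\le v_2$. By depositing $v$, type $v$ therefore earns at least $E[(v-v_2)^+]-cv=v^2/2-cv$, and so all types above $2c$ enter. Since $c\le1/3$, we have $2c<\tau$. In a separating equilibrium, (i) and~\eqref{S} then provide two types $v,w\in(2c,\tau)$ with $d(v)\le v$, $d(w)\le w$ and $0<d(v)<d(w)$. For either of these two deposits $x$, the last term of~\eqref{full} vanishes and type $v$ earns $((1+c)v-c)\,x$. The coefficient of $x$ is positive, so type $v$ strictly prefers $d(w)$ to $d(v)$, a contradiction.
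\end{proof}

\end{document}
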